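# The Computational Price of Avoiding the First Stage in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two draws of the treatment for each value of the instrument, linear instrumental variable regression can be solved by stochastic gradient descent with no model of the first stage. We determine the nonlinear classes to which this extends. For any bounded class and any treatment distribution, the statistical query complexity with an unknown first stage is polynomial if and only if polynomially many fixed features approximate the class in $L_1$. The lower bound holds for correctly specified, well-posed models, and a clipped two-sample gradient method gives the upper bound. With a known first stage the problem can be exponentially easier. For a single neuron with $d$ Gaussian inputs and instrument strength $\mu$, the complexity is $d^{\Theta(\log^2(1/\mu))}$ for the logistic link and $d^{\Theta(\log(1/\mu))}$ for the probit link, although $\tilde O(d/\mu^2)$ samples suffice. Under a standard lattice assumption, we also exhibit neurons that no polynomial-time algorithm can learn, with any number of conditional draws.

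## 1 Introduction

Instrumental variable regression (IVaR) estimates the effect of a treatment $X$ on an outcome $Y$ when the noise is correlated with $X$. It uses an instrument $Z$ for which

$$Y=g_*(X)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0,\qquad g_*\in\mathcal G. \tag{1}$$

The conditional law of $X$ given $Z$ is the *first stage*. Two-stage methods estimate it, and minimax methods represent it through a class of test functions. Both need a model for something that is not the object of interest.

Chen, Roy, Hu and Balasubramanian (2024) showed how to dispense with this model. If $X$ and $X'$ are independent given $Z$, then $(g_\theta(X)-Y)\nabla_\theta g_\theta(X')$ is an unbiased gradient for the objective of Muandet et al. (2020). For linear $g_\theta$ they obtain the rate $O(\log T/T)$, assuming only moment bounds and a relevant instrument. For nonlinear $g_\theta$ they reach a stationary point and leave a global guarantee open.

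The question matters because the reason to use a nonlinear class is to learn features from data. Can an efficient method both learn features and avoid modelling the first stage? We show that within the statistical query (SQ) model it cannot, for any class, up to polynomial factors.

**Contributions.**

- **A characterization.** A class is efficiently learnable with an unknown first stage exactly when it is approximately linear in polynomially many fixed features (Theorem 2). A clipped form of the two-sample method then learns it for every first stage (Theorem 1). With a known first stage, IVaR is no harder than least squares (Proposition 1).
- **Instrument strength enters the exponent.** For logistic and probit neurons we determine the exponent of the dimension up to a constant factor. A streaming algorithm converges globally at rate $O(d/(\mu^2T))$ after a burn-in of this size (Theorem 3 and Corollary 2).
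- **Hardness for all algorithms.** IVaR for a single neuron can be as hard as worst-case lattice problems, even at constant instrument strength (Theorem 4).

### 1.1 Literature Review

**Nonlinear IVaR.** Neural estimators include those of Hartford et al. (2017), Dikkala et al. (2020) and Xu et al. (2021). Kim et al. (2025) prove statistical advantages of learned features over fixed ones. Liao et al. (2020) prove convergence for wide networks, which are close to linear models. We know of no earlier characterization of the classes for which IVaR is tractable.

**Streaming IVaR.** Double sampling goes back to Baird (1995), and nested mini-batches were analysed by Hu et al. (2020). Smith and Ruszczyński (2026) replace repeated draws by a learned model of the conditional expectation. Chen et al. (2026) treat nonlinear moment models in fixed dimension, assuming that the gradient of the criterion stays away from zero outside a neighbourhood of the solution. Our results show that some added assumption is necessary.

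**Statistical queries and linear approximation.** The SQ model is due to Kearns (1998). The closest results concern agnostic learning. Feldman (2012) characterizes its SQ complexity. Dachman-Soled et al. (2015) and Diakonikolas et al. (2021) show that $L_1$ polynomial regression is optimal under product and Gaussian marginals. Karchmer and Malach (2025) relate distribution-free gradient descent to random features.

We borrow $L_1$ duality and the use of a reference run from this literature. There the dual witness serves as an adversarial label. That is not available here, since our model must be correctly specified and must identify $g_*$ stably. The main new step is a first stage that meets both requirements (Lemma 1).

**Lattice-based hardness.** Bruna et al. (2021) introduced continuous learning with errors (CLWE). Song et al. (2021) applied it to periodic neurons, and Tiegel (2023) and Diakonikolas et al. (2023) to agnostic learning. Our neurons are easy to learn without confounding. The shift in our reduction is a continuous analogue of the device of Applebaum et al. (2009) for key-dependent messages.

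## 2 Clipped Two-sample Stochastic Gradient Method for IVaR

Fix a distribution $D$ on a standard Borel space $\mathcal X$ and a class $\mathcal G$ of measurable functions $\mathcal X\to[-1,1]$. Norms and inner products of functions on $\mathcal X$ are taken under $D$.

A *model* consists of a law of $Z$ and a conditional law of $(X,Y)$ given $Z$, such that $X\sim D$, $|Y|\le1$ and (1) holds. Put

$$\mathcal Tf(z)=\mathbb E[f(X)\mid Z=z],\qquad F(f)=\|\mathcal T(f-g_*)\|^2,$$

where the norm is that of $L_2(P_Z)$. The operator $\mathcal T$ is a contraction. Up to an additive constant, $F$ is the objective of Muandet et al. (2020).

The *$m$-sample oracle* returns $Z$ and $m$ conditionally independent copies of $(X,Y)$. Different calls are independent. We write $[a]_M$ for $a$ clipped to $[-M,M]$.

**Algorithm and Analysis.** We change the update of Chen et al. (2024) in two ways. Predictions are clipped, and a step is skipped if it would push a prediction further outside the clipping range.

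> **Algorithm 1** (Clipped two-sample stochastic gradient)
>
> **Input:** features $\phi:\mathcal X\to\mathbb R^N$, radius $B$, horizon $T$. Set $w_1=0$ and $\alpha=B/(3\sqrt T)$.
>
> For $t=1,\dots,T$:
> 1. Obtain $(X_t,Y_t)$ and $X_t'$ from the two-sample oracle.
> 2. Set $f_t=[w_t^\top\phi]_2$ and $R_t=Y_t-f_t(X_t)$.
> 3. Set $v_t=-R_t\,\phi(X_t')\,\mathbf 1\{R_t\,w_t^\top\phi(X_t')<2|R_t|\}$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\alpha v_t$ onto $\{\|w\|\le B\}$.
>
> **Output:** $f_t$ for a uniformly random $t$.

The method stores $O(N)$ numbers and never reads $Z$.

**Theorem 1.** *Suppose $\mathbb E\|\phi(X)\|^2\le1$. Let $\|w_*\|\le B$ and $e=w_*^\top\phi-g_*$. In every model,*

$$\frac1T\sum_{t=1}^T\mathbb E F(f_t)\le\frac{6B}{\sqrt T}+6\,\mathbb E\min\{|e(X)|,e(X)^2\}.$$

**Proof techniques.** The update is online gradient descent on a hinge loss whose label is the current residual. Clipping allows the approximation error to be measured in $L_1$, which is the norm that the lower bound produces.

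## 3 Limits of IVaR without a First-stage Model

To separate computation from ill-posedness, we prove lower bounds under a very strong form of relevance. The parameters $\mu,\varepsilon,\eta$ lie in $(0,1]$.

**Assumption 1 (Strength $\mu$).** $\|\mathcal Tf\|^2\ge\mu\|f\|_2^2$ for all $f\in L_2(D)$.

Restricted to linear $f$, with isotropic $X$, this is the relevance condition of Chen et al. (2024). In full, it identifies $g_*$ stably among all square-integrable functions.

**Definition 1.** An *$m$-sample query* is a $[-1,1]$-valued function of $(Z,X_1,Y_1,\dots,X_m,Y_m)$. The algorithm asks either for its expectation or for its conditional expectation at a value $Z=z$ of its choice. Any answer within the tolerance is valid.

Let $\mathsf Q_m(\mu,\varepsilon)$ be the least integer $Q\ge1$ such that some algorithm, using at most $Q$ queries of tolerance $1/Q$, returns $\hat g$ with $\|\hat g-g_*\|_2\le\varepsilon$. It must do so with probability at least $2/3$, in every model of strength $\mu$, for every valid answering rule. The algorithm is measurable, adaptive and randomized, has unlimited computation, and knows $D$, $\mathcal G$ and $P_Z$.

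This covers gradient methods that tolerate small errors in their averaged gradients. They may use any architecture and any auxiliary first-stage or adversarial network. Conditional queries cover inner mini-batch averages, and even interventions on the instrument.

**Definition 2.** The *linear complexity* $\mathsf L(\eta)$ is the least integer $N\ge1$ for which there is a map $\phi:\mathcal X\to\mathbb R^N$ with $\mathbb E\|\phi\|^2\le1$ and

$$\sup_{g\in\mathcal G}\ \min_{\|w\|^2\le N}\|g-w^\top\phi\|_1\le\eta .$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $D$, $\mathcal G$ and $m\ge1$,*

$$\mathsf L(\eta)\le\frac{2^{m+11}m^2}{\eta^4}\,\mathsf Q_m\!\Big(\frac{\eta^2}{128},\frac\eta4\Big)^4,\qquad \mathsf Q_2(\mu,\varepsilon)\le\frac{C}{\mu^2\varepsilon^4}\,\mathsf L\Big(\frac{\mu\varepsilon^2}{12}\Big)^2 .$$

Theorems 1 and 2 immediately give the characterization.

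**Corollary 1.** *Consider a sequence $(D_d,\mathcal G_d)$, and let $2\le m=O(\log d)$. Then*

$$\mathsf Q_m(\mu,\varepsilon)\le\mathrm{poly}(d,1/\mu,1/\varepsilon)\quad\Longleftrightarrow\quad\mathsf L(\eta)\le\mathrm{poly}(d,1/\eta).$$

*In that case Algorithm 1 reaches $\mathbb EF\le\delta$ with $\mathrm{poly}(d,1/\delta)$ features and steps in every model, with no assumption on strength.*

The features depend on $D$ and $\mathcal G$, but not on the outcomes or the first stage. We do not claim that they are always cheap to evaluate.

The next result shows that the unknown first stage is the source of the difficulty.

**Proposition 1.** *Suppose Assumption 1 holds and the law of $(Z,X)$ is known. For any $h$ with $\|h\|_2\le1$, a single one-sample query of tolerance $\tau$ determines $\langle g_*,h\rangle$ to within $2\sqrt{\tau/\mu}$.*

Gradients of the unconfounded loss $\|f-g_*\|_2^2$ depend on $g_*$ only through such inner products. So a known first stage lets one simulate ordinary gradient training.

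**Example.** Let $\mathcal G$ be the parities on $\{\pm1\}^d$. In the spirit of Malach et al. (2021), let $D$ be the equal mixture of the uniform law $\mathsf u$ and the uniform law on the $d$ points with exactly one negative coordinate.

With a known first stage, apply Proposition 1 to the indicators of these points. Then $d$ queries of tolerance $\mu/(20d^2)$ find $g_*$.

Now suppose $\|g-w^\top\phi\|_1\le1/4$ with $\|w\|^2\le N$. Then $w^\top\mathbb E_{\mathsf u}[g\phi]\ge1/2$, so $N\|\mathbb E_{\mathsf u}[g\phi]\|^2\ge1/4$. Sum over $g$, and use Parseval's identity with $\mathbb E_{\mathsf u}\|\phi\|^2\le2$. This gives $\mathsf L(1/4)\ge2^{d-3}$. With an unknown first stage, therefore, $\mathsf Q_2(2^{-11},1/16)=2^{\Omega(d)}$.

**Proof techniques.** Picture a trial in which a random treatment $U$ is recommended and is taken with probability $p$. Compliers contribute $p\,g(U)$ to $\mathbb E[Y\mid Z]$, which would reveal $g$.

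We tilt the treatment of non-compliers along a function $\psi$ that is correlated with $g$ but hard to detect. The tilt cancels the compliers' contribution exactly. This alone would put the centred target in the null space of $\mathcal T$. One additional random bit in the instrument repairs that direction without revealing it.

**Lemma 1.** *Let $g\in\mathcal G$ and $0<p\le1/4$. Let $\psi:\mathcal X\to[-1,1]$ satisfy $\mathbb E\psi=0$ and $J:=\langle\psi,g\rangle\ge4p$. Let $Z=(U,S)$, where $U\sim D$ and $S$ is an independent uniform sign. Given $Z=(u,s)$, draw*

$$X\sim p\,\delta_u+(1-p)\big(1+a(u,s)\psi\big)D,\qquad a(u,s)=\frac{p\,(s-g(u)+\mathbb Eg)}{(1-p)J},\tag{2}$$

*and independently draw $Y\in\{\pm1\}$ with mean $\mathbb Eg+ps$. This defines a model $P_{g,\psi}$ with $g_*=g$ and strength $p^2/2$.*

We run a given algorithm on the untilted law and form features from its queries. If some $g$ is far from the linear model they define, duality supplies a $\psi$ that the queries cannot detect. The algorithm then fails on $P_{g,\psi}$.

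## 4 IVaR for a Single Neuron

Let $D=\mathcal N(0,I_d)$ and $\mathcal G=\{g_\theta(x)=\sigma(\theta^\top x):\|\theta\|=1\}$. Write $G$ for a standard normal variable.

**Assumption 2.** The link $\sigma:\mathbb R\to[-1,1]$ is nondecreasing and nonconstant. Its derivative is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

Put $\lambda_1=\mathbb E\sigma'(G)$ and $\lambda=\min\{\lambda_1,\mathbb E[\sigma'(G)G^2]\}>0$. Let $k(\eta)$ be the least degree of a polynomial $P$ with $\mathbb E|\sigma(G)-P(G)|\le\eta$. Constants $c,C>0$ may now depend on $\sigma$.

Without confounding, $\mathbb E[YX]=\lambda_1\theta_*$, so a sample mean estimates $\theta_*$. For IVaR, our algorithm needs only the following consequence of Assumption 1 and Bessel's inequality.

**Assumption 3.** $\|\mathcal Tf\|^2\ge\mu\|\mathbb E[f(X)X]\|^2$ for all $f\in L_2(D)$.

This permits severely ill-posed problems. For example, let $(Z,X)$ be jointly Gaussian, and let $W=\mathbb E[X\mid Z]$ have covariance $A\succeq\mu I$. Then $\mathbb E[f(X)W]=A\,\mathbb E[f(X)X]$, and projecting $\mathcal Tf$ onto $W$ verifies the assumption.

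**Algorithm and Analysis.**

> **Algorithm 2** (Two-phase method for a neuron)
>
> Set $\eta=c\mu^2$, $N=4(18d)^{k(\eta)}$, $T_0=\lceil N/\eta^2\rceil$ and $r=\lambda\sqrt\mu/(20\Lambda)$.
> 1. Run Algorithm 1 for $T_0$ steps with $B=\sqrt N$. Use the orthonormal Hermite polynomials of degree at most $k(\eta)$, scaled by a common factor so that $\mathbb E\|\phi\|^2=1$. Accumulate $\theta_1=(\lambda_1T_0)^{-1}\sum_tf_t(X_t)X_t$.
> 2. For $t=1,\dots,T$, on fresh draws, let $\theta_{t+1}$ be the projection onto $\{\|\theta-\theta_1\|\le r\}$ of
> $$\theta_t-\frac2{\mu\lambda^2t}\big(\sigma(\theta_t^\top X_t)-Y_t\big)\,\sigma'(\theta_t^\top X_t')\,X_t'.$$

Define $\mathsf Q_m^\circ(\mu)$ as in Definition 1, with the goal $\|\hat\theta-\theta_*\|\le1/2$.

**Theorem 3.** *Suppose Assumption 2 holds and $d\ge4$.*

*(a) If $m\ge2$ and $k_0=k(6\sqrt\mu)\ge1$, then*

$$(3m2^m)^{-1/3}(d/k_0)^{k_0/6}\le\mathsf Q^\circ_m(\mu)\le C\mu^{-2}(18d)^{2k(c\mu)}.$$

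*(b) Under Assumption 3, with probability at least $0.9$ over its first phase, Algorithm 2 satisfies*

$$\mathbb E\big[\|\theta_{T+1}-\theta_*\|^2\mid\theta_1\big]\le\frac{Cd}{\mu^2T}\qquad\text{for all }T\ge1.$$

**Corollary 2.** *Let $\mu$ be sufficiently small and $d\ge\log^5(1/\mu)$. Then*

$$\mathsf Q_2^\circ(\mu)=\begin{cases}d^{\Theta(\log^2(1/\mu))}&\text{for the logistic link }\sigma=\tanh,\\ d^{\Theta(\log(1/\mu))}&\text{for the probit link }\sigma=2\Phi-1.\end{cases}$$

*The burn-in $T_0$ of Algorithm 2 has the same form.*

The obstacle is computational. Indeed, $\mu\lambda_1^2\|\theta-\theta_*\|^2\le F(g_\theta)\le\Lambda^2\|\theta-\theta_*\|^2$, and $(g_\theta(X)-Y)(g_\theta(X')-Y')$ is a bounded unbiased estimate of $F(g_\theta)$. By Hoeffding's inequality, exhaustive search over a $c\sqrt\mu$-net succeeds with $O(d\mu^{-2}\log(2/\mu))$ draws.

**Additional discussion.** The SQ bounds weaken exponentially in $m$, as is usual for multi-sample queries (Blum et al., 2003). They also exclude algorithms that exploit individual samples at high precision. The next result has neither restriction. It concerns two links outside Assumption 2, for which $\mathbb E[YX]$ still recovers $\theta_*$ when there is no confounding.

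**Theorem 4.** *Let $\Gamma=(4d+1)^2\pi/2$, and consider either of two cases:*

*(a) $\sigma(t)=(\sin t+\sin\Gamma t)/2$ and $\mu=10^{-3}$;*

*(b) $\sigma(t)=[t]_1$ and $\mu=d^{-11}$.*

*Consider algorithms that may draw instruments and request any number of conditional draws at any instrument value already drawn. Suppose one runs in time $\mathrm{poly}(d)$ and, in every model of strength $\mu$, returns a unit vector within $1/2$ of $\theta_*$ with probability at least $2/3$. Then the lattice problems GapSVP and SIVP have polynomial-time quantum algorithms for some polynomial approximation factor.*

## 5 Conclusion

A second conditional draw removes the statistical need for a first-stage model. For SQ algorithms, it removes the computational need exactly when the structural class is approximately linear in fixed features. Going beyond such classes requires restrictions on the first stage or the noise, and well-posedness is not enough.

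The hard first stages are not of the form $X=h(Z)+\epsilon_2$ with $\epsilon_2$ independent of $Z$. Which classes are tractable under that restriction remains open. For links whose degree $k(\eta)$ grows polynomially in $1/\eta$, the two exponents in Theorem 3(a) also remain apart.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

Let $\ell_t(a)=\max\{-R_ta,-2|R_t|\}$. Since $|R_t|\le3$, this function is convex and $3$-Lipschitz. It satisfies $\ell_t(a)\ge-R_t[a]_2$, with equality for $|a|\le2$. The vector $v_t$ is a subgradient of $w\mapsto\ell_t(w^\top\phi(X_t'))$ at $w_t$.

Put $e_1=[e]_1$ and $e_2=e-e_1$. Because $|g_*+e_1|\le2$,

$$v_t^\top(w_t-w_*)\ge\ell_t(w_t^\top\phi(X_t'))-\ell_t(w_*^\top\phi(X_t'))\ge R_t\,(g_*+e_1-f_t)(X_t')-3|e_2(X_t')|.$$

Given the past and $Z_t$, the residual $R_t$ is independent of $X_t'$ and has mean $\mathcal T(g_*-f_t)(Z_t)$. Writing $\mathbb E_t$ for expectation given the past,

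$$\begin{aligned}\mathbb E_t[v_t]^\top(w_t-w_*)&\ge F(f_t)+\langle\mathcal T(g_*-f_t),\mathcal Te_1\rangle-3\|e_2\|_1\\&\ge\tfrac12F(f_t)-\tfrac12\|e_1\|_2^2-3\|e_2\|_1\\&\ge\tfrac12F(f_t)-3\,\mathbb E\min\{|e|,e^2\}.\end{aligned}\tag{3}$$

Projection does not increase the distance to $w_*$. Expanding $\|w_{t+1}-w_*\|^2$ and summing gives

$$\sum_tv_t^\top(w_t-w_*)\le\frac{B^2}{2\alpha}+\frac\alpha2\sum_t\|v_t\|^2.\tag{4}$$

Since $\mathbb E\|v_t\|^2\le9$, the right side has mean at most $3B\sqrt T$. Combining this with (3) proves the theorem. ∎

## B Proofs for Section 3

We use the following truncation fact twice. If $\mathbb EV^2\le s^2$ for a known $s$, one query of tolerance $\tau$ estimates $\mathbb EV$ to within $2s\sqrt\tau$. To see this, query $[V]_M/M$ with $M=s/\sqrt\tau$. The error is at most $s^2/M+M\tau$.

### B.1 Proof of Lemma 1

We have $|a|\le3p/((1-p)4p)\le1$ and $\mathbb E\psi=0$, so (2) is a probability measure. For $f\in L_2(D)$, put $\bar f=f-\mathbb Ef$ and $b=p\langle\psi,f\rangle/J$. Then

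$$\mathcal Tf(u,s)=\mathbb Ef+\big(p\bar f(u)-b\bar g(u)\big)+bs.\tag{5}$$

Averaging (5) shows that $X\sim D$. For $f=g$ we have $b=p$, so $\mathcal Tg=\mathbb Eg+ps$. In particular $|\mathbb Eg|\le1-p$, the law of $Y$ is well defined, and (1) holds.

The three terms in (5) are orthogonal, so

$$\|\mathcal Tf\|^2=(\mathbb Ef)^2+\|p\bar f-b\bar g\|_2^2+b^2.$$

Since $\|\bar g\|_2\le1$, we have $p^2\|\bar f\|_2^2\le2\|p\bar f-b\bar g\|_2^2+2b^2$. Therefore $\|\mathcal Tf\|^2\ge(p^2/2)\|f\|_2^2$. ∎

### B.2 What a query can detect

For $|\nu|\le1-p$, let the *reference law* $P^\nu$ be the law of Lemma 1 with $a$ replaced by $0$ and with $\mathbb E[Y\mid Z]=\nu+pS$. It depends on neither $g$ nor $\psi$, and it need not satisfy (1).

**Lemma 2.** *For every $m$-sample query $q$, conditional or not, there is a random function $\Psi_q:\mathcal X\to[-1,1]$ with the following property. Its law depends only on $(q,\nu,p,D)$, and for all $g,\psi$ as in Lemma 1,*

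$$|P_{g,\psi}\,q-P^\nu q|\le m|\nu-\mathbb Eg|+\big(m2^m\,\mathbb E\langle\Psi_q,\psi\rangle^2\big)^{1/2}.$$

*Proof.* First replace $\mathbb Eg$ by $\nu$ in the law of each $Y_i$. This changes the expectation by at most $m|\nu-\mathbb Eg|$.

Generate $X_i$ from a coin of bias $p$ and a variable $\xi_i$: set $X_i=U$ on heads and $X_i=\xi_i$ otherwise. Under $P^\nu$, the $\xi_i$ have law $D$ and are independent of each other and of all remaining variables. The tilted law has relative density

$$\prod_{i=1}^m(1+a\psi(\xi_i))=1+\sum_{i=1}^m aL_i\psi(\xi_i),\qquad L_i=\prod_{j<i}(1+a\psi(\xi_j)).$$

Let $\Psi_i(x)$ be the value of $q$ when $\xi_i$ is replaced by $x$ and everything else is drawn under $P^\nu$. For a conditional query, $Z$ is held at the chosen value. Integrating out $\xi_i$ shows that the remaining difference is $\sum_i\mathbb E[aL_i\langle\Psi_i,\psi\rangle]$.

We have $\mathbb E[L_i^2\mid Z]=(1+a^2\|\psi\|_2^2)^{i-1}\le2^{i-1}$. By Cauchy–Schwarz, the difference is at most $(2^m\sum_i\mathbb E\langle\Psi_i,\psi\rangle^2)^{1/2}$ in absolute value. Take $\Psi_q=\Psi_I$ with $I$ uniform on $\{1,\dots,m\}$. ∎

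Below, the oracle answers $P^\nu q$ whenever that answer is valid, and answers exactly otherwise. The *reference run* is the run in which every answer is $P^\nu q$. If all its answers are valid, the actual run with the same random seed coincides with it.

### B.3 Proof of Theorem 2

**First inequality.** Let $Q=\mathsf Q_m(\eta^2/128,\eta/4)$ be finite, and fix an algorithm attaining it. We may assume that it makes exactly $Q$ queries and that $|\hat g|\le1$. Set

$$p=\eta/8,\qquad B^2=128\,m^22^mQ^4/\eta^2 .$$

*Step 1: features.* Choose a grid of $2mQ$ points in $[-1+p,1-p]$ that comes within $1/(2mQ)$ of every point of this interval. Draw a uniform grid point $\nu$, a seed, and a uniform index $j\in\{0,\dots,Q\}$. Perform the reference run. Let $\Psi$ be its output if $j=0$. Otherwise let $\Psi$ be the function that Lemma 2 assigns to its $j$th query.

Let $H$ be the $L_2$ space of all this randomness, and define $\phi_0(x)=\Psi(x)\in H$. Then $\|\phi_0(x)\|_H\le1$, and every bounded $\psi$ satisfies

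$$\|\mathbb E_D[\psi\phi_0]\|_H^2=\mathbb E\langle\Psi,\psi\rangle^2 .$$

*Step 2: approximation.* We claim that every $g\in\mathcal G$ is at $L_1$ distance less than $\eta/2$ from the convex set

$$\mathcal K=\{b+\langle w,\phi_0\rangle_H:\ b\in\mathbb R,\ \|w\|_H\le B\}.$$

Suppose not. By Hahn–Banach there is $\psi$ with $|\psi|\le1$ and $\langle\psi,g-f\rangle\ge\eta/2$ for all $f\in\mathcal K$. Varying $b$ and $w$, and using $\langle\psi,g\rangle\le1$, gives

$$\mathbb E\psi=0,\qquad\langle\psi,g\rangle\ge\eta/2=4p,\qquad\mathbb E\langle\Psi,\psi\rangle^2\le B^{-2}.$$

By Lemma 1, $P_{g,\psi}$ is a model of strength $\eta^2/128$. Fix the grid point $\nu$ nearest to $\mathbb Eg$. For the reference run at $\nu$, define the following function of the seed:

$$V=\langle\hat g,\psi\rangle^2+\sum_{j=1}^Q\mathbb E\big[\langle\Psi_{q_j},\psi\rangle^2\mid\text{seed}\big].$$

Its mean is at most $2mQ(Q+1)/B^2\le4mQ^2/B^2$. So with probability at least $1/2$,

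$$V\le\frac{8mQ^2}{B^2}=\frac{\eta^2}{16\,m2^mQ^2}.$$

On this event, Lemma 2 bounds the error of each reference answer by $1/(2Q)+\eta/(4Q)<1/Q$. The actual run is therefore the reference run. Also $|\langle\hat g,\psi\rangle|<\eta/4$, so

$$\|\hat g-g\|_2\ge\langle\psi,g-\hat g\rangle>\eta/4.$$

The algorithm fails with probability at least $1/2$, a contradiction.

*Step 3: finite dimension.* The operator $\mathbb E_D[\phi_0\otimes\phi_0]$ has trace at most $1$. Let $\Pi$ project onto its top $n=\lceil4B^2/\eta^2\rceil$ eigenvectors. Replacing $\phi_0$ by $\Pi\phi_0$ moves each member of $\mathcal K$ by at most $B/\sqrt n\le\eta/2$ in $L_2$.

The intercept of an approximant from Step 2 satisfies $|b|\le1+\eta/2+B\le2B$. Use the features $(1,\Pi\phi_0)/\sqrt2$ and the weights $\sqrt2(b,\Pi w)$, whose squared norm is at most $10B^2$. Padding with zero features if needed gives $\mathsf L(\eta)\le11B^2/\eta^2$, which implies the stated bound.

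**Second inequality.** Let $\eta=\mu\varepsilon^2/12$, $N=\mathsf L(\eta)$ and $B=\sqrt N$. Run Algorithm 1 with $v_t$ replaced by an estimate $\hat v_t$ of $\mathbb E_tv_t$.

Coordinate $i$ of $v_t$ has second moment at most $9\mathbb E\phi_i^2$. By the truncation fact, $N$ queries give $\|\hat v_t-\mathbb E_tv_t\|\le6\sqrt\tau$, and hence $\|\hat v_t\|\le9$. Let $\hat g=T^{-1}\sum_tf_t$. Convexity of $F$, together with (3) and (4), gives

$$F(\hat g)\le6\eta+30B/\sqrt T+24B\sqrt\tau.$$

This is at most $\mu\varepsilon^2$ once $T$ and $1/\tau$ exceed $CN/(\mu\varepsilon^2)^2$. Assumption 1 then gives $\|\hat g-g_*\|_2\le\varepsilon$. The number of queries is $NT$. ∎

### B.4 Proof of Proposition 1

The operator $K=\mathcal T^*\mathcal T$ is known and satisfies $K\succeq\mu I$. Put $\rho=\mathcal TK^{-1}h$. Then

$$\mathbb E[Y\rho(Z)]=\langle\mathcal Tg_*,\mathcal TK^{-1}h\rangle=\langle g_*,h\rangle,\qquad\mathbb E\rho(Z)^2=\langle h,K^{-1}h\rangle\le1/\mu.$$

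Apply the truncation fact to $Y\rho(Z)$. ∎

## C Proofs for Section 4

Let $P$ have degree $k$ and satisfy $\mathbb E|\sigma(G)-P(G)|\le1$. Gaussian hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$. Hölder's inequality gives $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. Hence

$$\|P\|_2\le3^k\|P\|_1\le2\cdot3^k.\tag{6}$$

There are at most $(2d)^k$ Hermite polynomials of degree at most $k$ on $\mathbb R^d$. In the scaled features of Algorithm 2, $P(\theta^\top x)$ therefore has weights of squared norm at most $4(18d)^k$. In particular,

$$\mathsf L(\eta)\le4(18d)^{k(\eta)}.\tag{7}$$

### C.1 Proof of Theorem 3(a)

**Upper bound.** Apply Theorem 2 and (7) with $\varepsilon=\lambda_1/2$. Return $\hat\theta=\mathbb E_D[\hat g(X)X]/\lambda_1$. Bessel's inequality gives $\|\hat\theta-\theta_*\|\le1/2$.

**Lower bound.** Write $k=k_0$ and $p=\sqrt{2\mu}$. The $L_1$ distance from $\sigma$ to the polynomials of degree less than $k$ exceeds $6\sqrt\mu>4p$. This distance is at most $1$, so $p\le1/4$.

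By duality, there is $\psi:\mathbb R\to[-1,1]$ that is orthogonal to these polynomials and satisfies $\mathbb E[\psi(G)\sigma(G)]\ge4p$. Put $\psi_\theta(x)=\psi(\theta^\top x)$. Each $P_{g_\theta,\psi_\theta}$ has strength $\mu$.

The Hermite expansion of $\psi$ gives $|\langle\psi_\theta,\psi_{\theta'}\rangle|\le|\theta^\top\theta'|^k$. Let $\theta,\theta'$ be independent and uniform on the sphere. Bound the operator norm of $\mathbb E[\psi_\theta\otimes\psi_\theta]$ by its Hilbert–Schmidt norm. For every $h$ with $\|h\|_2\le1$, this gives

$$\mathbb E_\theta\langle h,\psi_\theta\rangle^2\le\big(\mathbb E(\theta^\top\theta')^{2k}\big)^{1/2}\le\Big(\frac{(2k-1)!!}{d^k}\Big)^{1/2}\le(k/d)^{k/2}.$$

Take $\nu=\mathbb E\sigma(G)$. The reference run is independent of $\theta$. By Lemma 2 and Markov's inequality, each of its answers is invalid with probability at most $Q^2m2^m(k/d)^{k/2}$.

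Its output is within $1/2$ of $\theta$ only if their angle has squared cosine at least $3/4$. That has probability at most $4/(3d)\le1/3$. Success therefore requires

$$\tfrac23\le\tfrac13+Q^3m2^m(k/d)^{k/2},$$

which is the stated bound. ∎

### C.2 Proof of Theorem 3(b)

**First phase.** Theorem 1 gives $T_0^{-1}\sum_t\mathbb EF(f_t)\le12\eta$. The vectors $f_t(X_t)X_t-\mathbb E_D[f_t(X)X]$ are martingale differences with second moment at most $4d$. Assumption 3 gives

$$\|\mathbb E_D[f_t(X)X]-\lambda_1\theta_*\|^2\le F(f_t)/\mu.$$

For small $c$ we have $k(\eta)\ge1$, so $N\ge d$. Therefore

$$\lambda_1^2\,\mathbb E\|\theta_1-\theta_*\|^2\le24\eta/\mu+8d/T_0\le32c\mu.$$

For small enough $c$, Markov's inequality gives $\|\theta_1-\theta_*\|\le r$ with probability at least $0.9$. Condition on such a $\theta_1$.

**Second phase.** The projection set contains $\theta_*$. Each $\theta$ in it has $\Delta=\theta-\theta_*$ of norm at most $2r$. Put $h(x)=\sigma'(\theta_*^\top x)\Delta^\top x$. Since $\mathbb E[\sigma'(\theta_*^\top X)XX^\top]\succeq\lambda I$, Assumption 3 gives $\|\mathcal Th\|\ge\lambda\sqrt\mu\|\Delta\|$.

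Both $h_1=g_\theta-g_*$ and $h_2(x)=\sigma'(\theta^\top x)\Delta^\top x$ differ from $h$ by at most $\Lambda(\Delta^\top x)^2$ pointwise. Hence

$$\|\mathcal T(h_i-h)\|\le2\Lambda\|\Delta\|^2\le\tfrac15\|\mathcal Th\|,\qquad i=1,2.$$

Let $v=(g_\theta(X)-Y)\sigma'(\theta^\top X')X'$. Then $\mathbb E\|v\|^2\le4\Lambda^2d$. By conditional independence,

$$\mathbb E[v^\top\Delta]=\langle\mathcal Th_1,\mathcal Th_2\rangle\ge\big(1-\tfrac25-\tfrac1{25}\big)\|\mathcal Th\|^2\ge\tfrac12\mu\lambda^2\|\Delta\|^2.$$

Thus $a_t=\mathbb E\|\theta_t-\theta_*\|^2$ satisfies $a_{t+1}\le(1-2/t)a_t+K/t^2$, with $K=16\Lambda^2d/(\mu^2\lambda^4)$. Induction gives $a_{t+1}\le K/t$. ∎

### C.3 Proof of Corollary 2

It suffices to prove that $k(\eta)=\Theta(\log^2(1/\eta))$ for $\tanh$ and $k(\eta)=\Theta(\log(1/\eta))$ for $2\Phi-1$. The condition on $d$ then ensures $k_0\le\sqrt d$, and Theorem 3 applies.

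**Upper bounds.** For $j\le k/2$, differentiating the Hermite series shows that the part of $\sigma$ above degree $k$ has $L_2$ norm at most $\|\sigma^{(j)}\|_\infty(k/2)^{-j/2}$.

For $\tanh$, Cauchy's estimate on $|\mathrm{Im}\,t|\le1$ gives $\|\sigma^{(j)}\|_\infty\le Cj^j$. Take $j=\lfloor\sqrt{k/8}\rfloor$. For the probit link, Fourier inversion gives $\|\sigma^{(j)}\|_\infty\le Cj^{j/2}$. Take $j=\lfloor k/8\rfloor$. In both cases the error is at most $C2^{-j}$.

**Lower bounds.** Let $J(\omega)=\mathbb E[\sigma(G)\sin\omega G]$. The $j$th orthonormal Hermite coefficient of $e^{i\omega t}$ has squared modulus $e^{-\omega^2}\omega^{2j}/j!$. Also $\sum_{j\le k}\omega^{2j}/j!\le10^ke^{\omega^2/10}$. Suppose $P$ has degree $k$ and $L_1$ error $\eta\le1$. Then (6) and Cauchy–Schwarz give

$$\eta\ge|J(\omega)|-|\mathbb E[P(G)\sin\omega G]|\ge|J(\omega)|-2\cdot10^ke^{-0.45\omega^2}.\tag{8}$$

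Let $\varphi$ be the standard normal density. For $\tanh$, move the contour of $\int\tanh(t)\varphi(t)e^{i\omega t}dt$ to $\mathrm{Im}\,t=\pi$. The only pole crossed is $i\pi/2$, so

$$J(\omega)=\sqrt{2\pi}\,e^{\pi^2/8}e^{-\pi\omega/2}+O(e^{-\pi\omega}).$$

For the probit link, Gaussian integration by parts gives $J'=\pi^{-1/2}e^{-\omega^2/4}-\omega J$. Hence, for $\omega\ge1$,

$$J(\omega)=\pi^{-1/2}e^{-\omega^2/2}\int_0^\omega e^{s^2/4}ds\ge ce^{-\omega^2/3}.$$

Take $\omega^2=C(k+1)$ in (8), with $C$ large. This gives $\eta\ge e^{-C'\sqrt{k+1}}$ for $\tanh$ and $\eta\ge e^{-C'(k+1)}$ for the probit link. ∎

### C.4 Proof of Theorem 4

We use the main theorem of Bruna et al. (2021), rescaled to standard Gaussians. A CLWE sample with secret $\theta$ is a pair $(x,\alpha)$, where

$$x\sim\mathcal N(0,I_d),\qquad\alpha=\omega_0\theta^\top x+e\pmod{2\pi},\qquad e\sim\mathcal N(0,\beta^2).$$

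> Let $\omega_0\ge2\sqrt{2\pi d}$ and $\beta\in(0,1)$, with $\omega_0/\beta\le\mathrm{poly}(d)$. Suppose a polynomial-time algorithm distinguishes, with non-negligible advantage, CLWE samples with a uniformly random unit secret from samples in which $\alpha$ is uniform and independent of $x$. Then GapSVP and SIVP have polynomial-time quantum algorithms with approximation factor $\tilde O(d/\beta)$.

As there, real numbers are handled to polynomial precision. Set $M=4d+1$ and $\omega_0=M\pi/2$. Then $\Gamma=M\omega_0$ and $\sin\Gamma=1$. Let $n=\mathrm{poly}(d)$ bound the running time of the IVaR algorithm, and let $d$ be large.

**Step 1: the model.** We apply Lemma 1 with $g=g_\theta$ and $\psi(x)=\sin(\Gamma\theta^\top x)$. Here $\mathbb Eg=0$ and $J=\mathbb E[\sigma(G)\sin\Gamma G]$.

In case (a), $J=1/4+o(1)$, and we put $A=1$. In case (b), $(\sigma\varphi)'$ jumps by $\mp\varphi(1)$ at $\pm1$. Integration by parts gives $J=2\varphi(1)\Gamma^{-2}+O(\Gamma^{-3})$, and we put $A=d$.

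Take $p=J/(2+2A)\le J/4$. The strength $p^2/2$ is $1/512+o(1)$ in case (a) and $\Theta(d^{-10})$ in case (b). In both cases it exceeds $\mu$.

**Step 2: a trigonometric expansion.** There is a sine sum $\tilde\sigma$ with the following properties:

- it has polynomially many terms, with frequencies at most $\Omega=\mathrm{poly}(d)$;
- its coefficients have absolute sum at most $A$;
- $|\tilde\sigma-\sigma|\le1/(nd)$ on $[-d,d]$.

In case (a), take $\tilde\sigma=\sigma$. In case (b), truncate at $l\le nd^2$ the Fourier series

$$[t]_1=\sum_{l\ge1\text{ odd}}\frac{8d}{\pi^2l^2}\sin\Big(\frac{\pi l}{2d}\Big)\sin\Big(\frac{\pi lt}{2d}\Big),\qquad|t|\le d.$$

By the product-to-sum formula,

$$\frac{p\,(s-\tilde\sigma(\theta^\top u))}{(1-p)J}\sin(\Gamma\theta^\top x)=\sum_{l\ge1}\kappa_l\cos\big(\Gamma\theta^\top x+\omega_l\theta^\top u+\chi_l\big).\tag{9}$$

The numbers $\kappa_l\ge0$, $\omega_l$ and $\chi_l$ can be computed from $s$ without knowing $\theta$. They satisfy $|\omega_l|\le\Omega$ and $\kappa:=\sum_l\kappa_l\le p(1+A)/((1-p)J)\le1$.

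**Step 3: simulating the oracle.** Set $\beta=1/(nd(M+\Omega\sqrt d))$. To draw an instrument, take a CLWE sample $(u,\alpha_u)$ and a uniform sign $s$. Reveal $(u,s)$ and store $\alpha_u$.

The outcome $Y$ and the treatments of compliers can be drawn directly. For a non-complier, repeat the following trial until it accepts. If $d$ trials fail, return an arbitrary point.

1. Draw $l$ with probability $\kappa_l/\kappa$. Write $\omega_l=j\omega_0+\omega'$, with $j$ an integer, $|j|\le\Omega$ and $|\omega'|\le\omega_0$. Put $v=\omega'u/\Gamma$.
2. Take a fresh CLWE sample $(x_0,\alpha_0)$, and propose $x=x_0-v$.
3. Accept with probability
$$\min\Big\{1,\ \tfrac16\,e^{v^\top x_0-\|v\|^2/2}\big[1+\kappa\cos(M\alpha_0+j\alpha_u+\chi_l)\big]\Big\}.$$

Let $e_u$ and $e_0$ be the noises of the two samples. Except with probability $ne^{-cd}$, every instrument drawn has $\|u\|\le2\sqrt d$ and $|e_u|\le\beta\sqrt d$. Condition on $\theta$ and on such a pair $(u,e_u)$. Then $\|v\|\le1/(2\sqrt d)$ and $|\theta^\top u|\le d$.

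The exponential factor is the density of $\mathcal N(0,I_d)$ relative to the law of the proposal. Since $M$ and $j$ are integers,

$$M\alpha_0+j\alpha_u\equiv\Gamma\theta^\top x+\omega_l\theta^\top u+Me_0+je_u\pmod{2\pi}.$$

Ignore for a moment the minimum, the noises and the difference between $\tilde\sigma$ and $\sigma$. Averaging over $l$ and using (9), the sub-probability law of an accepted proposal is then exactly $\frac16(1+a\psi)D$. The three omissions contribute the following errors in total variation.

- The minimum is active only if $v^\top x+\|v\|^2/2>\log3$. This event has $D$-probability at most $e^{-d}$.
- The noises contribute $O(M\beta+\Omega\beta\sqrt d)=O(1/(nd))$.
- The approximation of $\sigma$ contributes $O(1/(nd))$.

Each trial thus accepts with probability $1/6+o(1)$, and all $d$ trials fail with probability at most $e^{-cd}$. Each simulated conditional draw is within $O(1/(nd))$ of the law (2), given the past. Coupling the at most $n$ draws in order shows that the whole interaction is within $o(1)$ of an interaction with $P_{g_\theta,\psi}$.

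**Step 4: the distinguisher.** Run the simulated algorithm twice on fresh samples. In the second run, first multiply every sample vector by one Haar-distributed orthogonal matrix $O$. Let $\hat\theta_1,\hat\theta_2$ be the outputs, using a fixed unit vector if a run fails to return one within time $n$. Accept if $\hat\theta_1^\top O^\top\hat\theta_2\ge1/2$.

On CLWE samples, the two secrets are $\theta$ and $O\theta$. Both runs succeed with probability at least $4/9-o(1)$. In that event $\|\hat\theta_1-O^\top\hat\theta_2\|\le1$, so the test accepts.

On uniform phases, the inputs to both runs are independent of $O$. Then $O^\top\hat\theta_2$ is uniform on the sphere and independent of $\hat\theta_1$, so the test accepts with probability at most $4/d$. The advantage is at least $4/9-o(1)$, and the theorem of Bruna et al. applies. ∎
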